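# Sharper integrality gaps for some formulations of the group Steiner tree problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the group Steiner tree problem we are given a connected undirected graph with $n$ vertices, non-negative edge costs and $k$ sets of vertices, and we look for a cheapest subtree meeting every set. Ferreira and de Oliveira Filho gave three formulations for this problem: one by partition inequalities, the minimal ones being facet inducing, and two extended ones, the stronger of which includes the usual rooted cut relaxation. We prove that all three have integrality gap $O(\log n\,\log k\,\sqrt{\log\mu}\,\log\log\mu)$, where $\mu=\min\{n,k\}$. For $k$ polynomial in $n$ this is $O(\log^{5/2}n\,\log\log n)$, which improves the bound $O(\log^3 n)$ given by tree embeddings. The proof does not yield a polynomial-time rounding. We also determine the worst-case gaps in terms of $k$ when $n$ is unrestricted: they are $\Theta(k^{1/2})$ for the first two formulations and $\Theta(k^{1/3})$ for the third.

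*Keywords:* Group Steiner tree; Polyhedral combinatorics; Partition inequalities; Integrality gap

## 1. Introduction

The Steiner tree problem asks for a cheapest tree connecting prescribed vertices of a graph. In VLSI design a component can often be reached at any of several positions, and this led Reich and Widmayer [16] to the *group Steiner tree problem* (GST): given an undirected graph $G=(V,E)$, costs $c\colon E\to\mathbb R_+$ and a collection $\mathscr R$ of subsets of $V$, find a cheapest subtree of $G$ that meets every member of $\mathscr R$.

The members of $\mathscr R$ are called *groups*. We write $n:=|V|$, $k:=|\mathscr R|$ and $\mu:=\min\{n,k\}$. In asymptotic bounds, logarithms are taken to be at least 1.

The first polylogarithmic approximation for the GST is due to Garg et al. [7]. Halperin and Krauthgamer [10] ruled out a ratio of $\log^{2-\epsilon}k$ unless $\mathscr{NP}$ has quasi-polynomial Las Vegas algorithms. Recent work of Chen and Zhu [2], Hajiaghayi and Yun [8], and Belgi and Nutov [1] has brought the ratio down to $O(\log\mu\log k)$. These three results compare the tree found with the integer optimum, and they do not bound the gap of the usual cut (or flow) relaxation.

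For that relaxation, the best upper bound we know of is $O(\log n\log k\log\mu)$. It comes from rounding on trees [7,9] and the tree embedding of Fakcharoenphol et al. [5], and it also holds with $\mu$ replaced by the largest group size. Halperin et al. [9] proved a lower bound of $\Omega(\log^2k)$. For the more general directed Steiner tree problem, Zosin and Khuller [17] found a gap of $\Omega(\sqrt k)$.

Ferreira and de Oliveira Filho [6] studied the dominant of the group Steiner tree polytope. They showed that certain partition inequalities give an integer programming formulation $P_1$ for it, and that the minimal partitions induce facets. They also introduced two extended formulations $P_2$ and $P_3$ and compared the three with one another. For rooted instances, $P_3$ is the usual cut relaxation.

In this paper we strengthen these results by comparing each formulation with the polyhedron itself. Our main result (Theorem 4) is that the partition facets, together with non-negativity, describe the whole polyhedron to within a factor
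$$O\bigl(\log n\,\log k\,\sqrt{\log\mu}\,\log\log\mu\bigr).$$
The same bound follows for $P_2$ and $P_3$, so the factor $\log\mu$ in the earlier bound is replaced by essentially its square root. We also show that, when $n$ is unrestricted, the worst-case gap is $\Theta(k^{1/2})$ for $P_1$ and $P_2$, and $\Theta(k^{1/3})$ for $P_3$ (Corollary 9). In particular, the lower bound for the usual cut relaxation rises from $\Omega(\log^2k)$ to the optimal $\Omega(k^{1/3})$.

## 2. The polyhedron and its partition facets

In this section we recall the first formulation of [6] and prove two upper bounds on its gap. Throughout the paper $G$ is connected, the groups are non-empty, and no vertex lies in all of them. Thus $n,k\ge2$. We write $a_+:=\max\{a,0\}$.

### 2.1. The first formulation and its gap

A subtree meeting all groups is an *$\mathscr R$-tree*. Put
$$P^\uparrow:=\text{conv.hull}\{\chi^{E(T)}\colon T\text{ an }\mathscr R\text{-tree}\}+\mathbb R_+^E .$$
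An *$\mathscr R$-partition* is a partition $\mathscr S$ of $V$ each of whose parts is disjoint from some group. Let $\Delta(\mathscr S)$ be the set of edges joining different parts, and let
$$P_1:=\{x\in\mathbb R^E_+\colon x(\Delta(\mathscr S))\ge1\text{ for every }\mathscr R\text{-partition }\mathscr S\}.$$
By [6, Theorem 4], the inequality of $\mathscr S$ induces a facet of $P^\uparrow$ exactly when $\Delta(\mathscr S)$ is inclusionwise minimal.

Let $\mathrm{opt}$ be the least cost of an $\mathscr R$-tree. For a relaxation $P\subseteq\mathbb R^E_+$ of $P^\uparrow$, let $\mathrm{gap}(P)$ be the least $\gamma$ such that $\mathrm{opt}\le\gamma\, c^\top x$ for all $c\ge0$ and all $x\in P$. Equivalently, it is the least $\gamma$ with $\gamma P\subseteq P^\uparrow$. In proofs of upper bounds we fix $c$ and assume $\mathrm{opt}>0$.

Let $d$ be the shortest-path distance given by $c$. For a vertex $v$ and a set $A$ of groups, let $\ell(v,A)$ be the least cost of a subtree that contains $v$ and meets every group in $A$. This function is non-decreasing in $A$, and
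$$\ell(v,\emptyset)=0,\qquad |\ell(v,A)-\ell(w,A)|\le d(v,w),\qquad \ell(v,A\cup\{R\})=\ell(v,A)\ \text{ if }v\in R. \tag{1}$$

We call a vector-valued map $\phi$ on $V$ *$L$-Lipschitz* if $\|\phi(v)-\phi(w)\|_1\le L\,d(v,w)$ for all $v,w$. The rounding of Kleinberg and Tardos [12] turns such maps into partitions.

**Proposition 1.** *Let $\phi\colon V\to\mathbb R_+^{\mathscr R}$ be $L$-Lipschitz. Suppose that $\phi_R(v)=0$ whenever $v\in R$, and that $\|\phi(v)\|_1\ge a>0$ for all $v$. Then $a\le L\,c^\top x$ for every $x\in P_1$.*

**Proof.** Let $U$ be the largest of the numbers $\phi_R(v)$. Draw a sequence of independent uniform pairs $(R,\theta)\in\mathscr R\times(0,U]$. Say that $(R,\theta)$ *fits* $v$ if $\theta\le\phi_R(v)$, and label $v$ with the group of the first pair that fits it. Almost surely every vertex gets a label, and no vertex of $R$ is labelled $R$. So the label classes form an $\mathscr R$-partition $\mathscr S$.

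An edge $vw$ lies in $\Delta(\mathscr S)$ only if the first pair fitting one of its ends does not fit the other. This has probability
$$\frac{\|\phi(v)-\phi(w)\|_1}{\sum_R\max\{\phi_R(v),\phi_R(w)\}}\le\frac{L\,c(vw)}a .$$
Now take expectations in $x(\Delta(\mathscr S))\ge1$. □

For a real function $g$ on the subsets of a collection $\mathscr Q$, put $\partial_Rg(A):=g(A\cup\{R\})-g(A\setminus\{R\})$. For $0<p<1$, let $\mathbf E_p$ denote expectation over a random $A\subseteq\mathscr Q$ containing each member independently with probability $p$. The functions $(\mathbf 1[R\in A]-p)/\sqrt{p(1-p)}$ are orthonormal, and their inner products with $g$ are $\sqrt{p(1-p)}\,\mathbf E_p\partial_Rg$. So Bessel's inequality gives
$$\sum_{R\in\mathscr Q}(\mathbf E_p\partial_Rg)^2\le\frac{\max_A g(A)^2}{p(1-p)}. \tag{2}$$
Our first bound takes for $\phi$ a Shapley value, written in the integral form of Owen [15].

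**Theorem 2.** *We have $\mathrm{gap}(P_1)\le\pi\sqrt k$.*

**Proof.** For $A\subseteq\mathscr R$ let $g_v(A):=\min\{\ell(v,A),\mathrm{opt}\}$, and put
$$\phi_R(v):=\int_0^1\mathbf E_p\partial_Rg_v\,dp .$$
This number is non-negative, and by (1) it is zero if $v\in R$. Since $\sum_R\mathbf E_p\partial_Rg_v$ is the derivative of $\mathbf E_pg_v$ with respect to $p$, we have $\|\phi(v)\|_1=g_v(\mathscr R)-g_v(\emptyset)=\mathrm{opt}$. Applying (2) to $g_v-g_w$ and using the Cauchy–Schwarz inequality, we get
$$\|\phi(v)-\phi(w)\|_1\le\sqrt k\,d(v,w)\int_0^1\frac{dp}{\sqrt{p(1-p)}}=\pi\sqrt k\,d(v,w).$$
Proposition 1 completes the proof. □

### 2.2. A stable choice of groups

To obtain a polylogarithmic bound, we assign to each vertex $v$ a random set of groups that is cheap to reach from $v$ and whose distribution changes slowly with $v$. The set is built in $h$ steps, and later steps typically add fewer groups. When $v$ moves, the changes in the $h$ steps are governed by the increments of a single bounded submartingale. Their total effect therefore carries a factor $\sqrt h$ instead of $h$, and this is the source of our improvement.

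Each step is a choice by exponential weights, as in the mechanism of McSherry and Talwar [13]. Nesting such choices at geometrically decreasing scales is a form of the multiscale entropic regularization used for metrical task systems [3,4]. The telescoping sum (7) below is a smooth version of the ball-growth argument of [5]; see also [2].

We work with indexed families $(R_t)_{t\in I}$ of groups, in which repetitions are allowed, and we write $\ell(v,A)$ for $A\subseteq I$ as well.

**Proposition 3.** *Let $h\ge1$ be an integer, let $(R_t)_{t\in I}$ be a family of $m=2^h$ groups, and let $D>0$. Put $B:=\lceil\log_2(4h)\rceil\ln n$. There is a map $u\colon V\to[0,1]^I$ such that*

(i) *$u_t(v)\ge7/8$ whenever $v\in R_t$;*

(ii) *$\|u(v)\|_1\le5m/8$ for each vertex $v$ such that $\ell(v,A)>D$ for all $A\subseteq I$ with $|A|>m/2$;*

(iii) *$u$ is $(3072\,mB\sqrt{h+1}/D)$-Lipschitz.*

Here and in the next subsection we use the following weights. For $\rho>0$ and $v,q\in V$, let
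$$Z(v,\rho):=\sum_{q\in V}\exp(-d(v,q)/\rho),\qquad \lambda_q(v,\rho):=\frac{\exp(-d(v,q)/\rho)}{Z(v,\rho)} .$$
Then $Z(v,\rho)$ lies in $[1,n]$ and is non-decreasing in $\rho$. By the triangle inequality,
$$|\ln\lambda_q(v,\rho)-\ln\lambda_q(w,\rho)|\le 2d(v,w)/\rho. \tag{3}$$

**Proof of Proposition 3.** By scaling the costs we may assume $D=2m$. Put
$$\beta:=\frac1{32h},\qquad\tau:=\frac1{128B},\qquad\tau_j:=2^j\tau\quad(j\in\mathbb Z).$$

*Chains.* A *chain* is a sequence $\mathbf A=(A_h,\dots,A_0)$ with $\emptyset=A_h\subseteq A_{h-1}\subseteq\dots\subseteq A_0\subseteq I$. For a chain we write $X_j:=2^{-j}|A_0\setminus A_j|$, so that $X_0=0$ and $X_h\le1$. Its *value* at a vertex $v$ is
$$F_v(\mathbf A):=|A_0|-\ell(v,A_0)-\beta\sum_{j=0}^{h-1}2^jX_j^2 .$$
By (1), $|F_v(\mathbf A)-F_w(\mathbf A)|\le d(v,w)$.

We build an auxiliary rooted tree. Its *nodes of level $j$*, for $0\le j\le h$, are the words $\nu=q_h\cdots q_{j+1}$ of length $h-j$ over $V$. The root is the empty word, and the children of a node $\nu$ of positive level are the words $\nu q$ with $q\in V$. Each node of level $j$ will carry an initial segment $(A_h,\dots,A_j)$ of a chain. Let $M_v(\nu)$ be the maximum of $F_v$ over *all* chains that begin with the segment of $\nu$.

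The root carries $(\emptyset)$. Suppose that a node $\nu$ of level $j\ge1$ has received its segment. For each $q\in V$, fix a chain attaining $M_q(\nu)$ and give its segment $(A_h,\dots,A_{j-1})$ to $\nu q$. Then $M_q(\nu q)=M_q(\nu)$, and hence for every vertex $v$,
$$M_v(\nu q)\ge M_v(\nu)-2d(v,q). \tag{4}$$
Each leaf carries a whole chain. The same tree, with the same segments, is used for all vertices $v$.

*The random descent.* For a vertex $v$, let $W_v$ at a leaf be the value $F_v$ of its chain. For $\nu$ of level $j\ge1$, define
$$W_v(\nu):=\tau_j\ln\sum_{q\in V}\lambda_q(v,h\tau_j)\exp\bigl(W_v(\nu q)/\tau_j\bigr), \tag{5}$$
$$p_v(q\mid\nu):=\lambda_q(v,h\tau_j)\exp\bigl((W_v(\nu q)-W_v(\nu))/\tau_j\bigr). \tag{6}$$
The numbers $p_v(\cdot\mid\nu)$ are positive and sum to 1. The *descent of $v$* is the random path $\nu_h,\dots,\nu_0$ from the root to a leaf with these transition probabilities. Let $\mathbf A$ be the chain of $\nu_0$, and define
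$$u_t(v):=\Pr[t\in A_0].$$

*The descent is nearly optimal.* Fix $v$. Put $b:=\lceil\log_2(4h)\rceil$, $\zeta_j:=\ln Z(v,h\tau_j)$ and $K_j:=\zeta_j-\zeta_{j-b}\ge0$. As $0\le\zeta_j\le\ln n$,
$$\sum_{j=1}^hK_j=\sum_{i=0}^{b-1}(\zeta_{h-i}-\zeta_{-i})\le B. \tag{7}$$
Since $2+1/h\le4$ and $\tau_j/4\ge h\tau_{j-b}$, we have
$$\sum_q\lambda_q(v,h\tau_j)\exp(-2d(v,q)/\tau_j)\ge\frac{Z(v,\tau_j/4)}{Z(v,h\tau_j)}\ge\exp(-K_j).$$
At the leaves $W_v=M_v$. So (4), (5) and induction on $j$ give
$$W_v(\nu)\ge M_v(\nu)-\sum_{i=1}^j\tau_iK_i$$
for every node $\nu$ of level $j$. Moreover, by (6),
$$\mathbf E[W_v(\nu_{j-1})-W_v(\nu_j)\mid\nu_j]=\tau_j\sum_qp_v(q\mid\nu_j)\ln\frac{p_v(q\mid\nu_j)}{\lambda_q(v,h\tau_j)}\ge0,$$
because relative entropy is non-negative. Hence $\mathbf EF_v(\mathbf A)\ge\mathbf EW_v(\nu_j)$, and so
$$\mathbf E[M_v(\nu_j)-F_v(\mathbf A)]\le\sum_{i=1}^j\tau_iK_i\le\frac{2^j}{128}\qquad(1\le j\le h). \tag{8}$$

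Replace each of $A_{j-1},\dots,A_0$ by $A_0$. The new chain still begins with the segment of $\nu_j$. It has the same $X_i$ for $i\ge j$, and $X_i=0$ for $i<j$. Therefore
$$M_v(\nu_j)-F_v(\mathbf A)\ge\beta\,2^{j-1}X_{j-1}^2 .$$
Together with (7) and (8), this gives
$$\sum_{j=0}^{h-1}\mathbf EX_j^2\le\frac\tau\beta\sum_{j=1}^h2^{1-j}\sum_{i=1}^j2^iK_i\le\frac{4\tau B}\beta=h. \tag{9}$$

*Proof of* (i). Let $v\in R_t$. If $t\notin A_0$, add $t$ to $A_0$ and leave the other sets unchanged. The new chain begins with the segment of $\nu_1$. The term $\ell(v,A_0)$ does not change, and $2^jX_j^2$ grows by $2X_j+2^{-j}$ for each $j\ge1$. Thus
$$M_v(\nu_1)-F_v(\mathbf A)\ge\mathbf 1[t\notin A_0]-\beta\Bigl(1+2\sum_{j=1}^{h-1}X_j\Bigr).$$
This also holds if $t\in A_0$, since the left side is non-negative. By (9) and the Cauchy–Schwarz inequality, $\sum_{j<h}\mathbf EX_j\le h$. So (8) gives
$$\Pr[t\notin A_0]\le\frac1{64}+3h\beta=\frac7{64}<\frac18 .$$

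*Proof of* (ii). The chain of empty sets shows that $M_v(\nu_h)\ge0$. If $|A_0|>m/2$, then $F_v(\mathbf A)<m-D=-m$. The random variable $M_v(\nu_h)-F_v(\mathbf A)$ is non-negative, so (8) gives $\Pr[|A_0|>m/2]\le1/128$. Hence $\|u(v)\|_1=\mathbf E|A_0|\le m/2+m/128\le5m/8$.

*Proof of* (iii). Fix $v,w\in V$ and put $\kappa:=d(v,w)$. For a node $\nu=q_h\cdots q_{j+1}$ of level $j$, let
$$Y(\nu):=3\kappa+W_v(\nu)-W_w(\nu)+\sum_{i=j+1}^h\tau_i\ln\frac{\lambda_{q_i}(v,h\tau_i)}{\lambda_{q_i}(w,h\tau_i)} .$$
By (3), each term of the sum has absolute value at most $2\kappa/h$. By (3), (5) and induction, $|W_v(\nu)-W_w(\nu)|\le\kappa+2j\kappa/h$. Hence $0\le Y(\nu)\le6\kappa$. Also, for $j\ge1$, (6) gives
$$Y(\nu q)-Y(\nu)=\tau_j\ln\frac{p_v(q\mid\nu)}{p_w(q\mid\nu)}. \tag{10}$$

Along the descent of $v$, put $\xi_j:=Y(\nu_{j-1})-Y(\nu_j)$. By (10), $\mathbf E[\xi_j\mid\nu_j]$ is $\tau_j$ times a relative entropy, so it is non-negative. As $Y\ge0$,
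$$\mathbf E[Y(\nu_{j-1})^2-Y(\nu_j)^2]=\mathbf E\xi_j^2+2\,\mathbf E[Y(\nu_j)\xi_j]\ge\mathbf E\xi_j^2 .$$
Summing over $j$, we get
$$\sum_{j=1}^h\mathbf E\xi_j^2\le36\kappa^2. \tag{11}$$

We now couple the two descents. First draw the whole descent of $v$. While the descent of $w$ is still at the same node $\nu_j$, let it copy the next step with probability $\min\{1,\exp(-\xi_j/\tau_j)\}$, using a fresh coin. If it does not copy, it picks a child with probability proportional to $(p_w(\cdot\mid\nu_j)-p_v(\cdot\mid\nu_j))_+$ and then continues independently according to $p_w$. By (10) this is the maximal coupling at each step, so the descent of $w$ has the correct law. Let $\mathbf A'$ be its chain.

Given the whole descent of $v$, the probability that the two descents part at $\nu_j$ is at most $|\xi_j|/\tau_j$. If they do, then $A_j=A'_j\subseteq A_0'$, and so $|A_0\setminus A_0'|\le2^jX_j$. If they never part, then $A_0=A_0'$. Using (9), (11), $X_h\le1$ and the Cauchy–Schwarz inequality, we obtain
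$$\sum_{t\in I}(u_t(v)-u_t(w))_+\le\mathbf E|A_0\setminus A_0'|\le\frac1\tau\sum_{j=1}^h\mathbf E\bigl[X_j|\xi_j|\bigr]\le\frac{6\kappa\sqrt{h+1}}\tau .$$
The same holds with $v$ and $w$ exchanged. Hence $\|u(v)-u(w)\|_1\le1536\,B\sqrt{h+1}\,\kappa$, which is (iii) for $D=2m$. □

### 2.3. A polylogarithmic bound

We can now prove our main result.

**Theorem 4.** *We have $\mathrm{gap}(P_1)=O(\log n\,\log k\,\sqrt{\log\mu}\,\log\log\mu)$.*

**Proof.** Put $D:=\mathrm{opt}/(10\ln k)$, $h:=\lceil\log_2(6\mu)\rceil$ and $m:=2^h$, and let $B$ be as in Proposition 3. Fix $r\in V$, and call a subtree *cheap* if it contains $r$ and costs at most $2D$.

We claim that there is a non-empty $\mathscr Q\subseteq\mathscr R$ such that every cheap tree meets at most a quarter of the groups in $\mathscr Q$. Otherwise we could repeatedly choose a cheap tree meeting more than a quarter of the groups not yet met. After at most $\lceil\log_{4/3}k\rceil<5\ln k$ rounds, the union of these trees would be connected, meet all groups and cost less than $\mathrm{opt}$. This proves the claim.

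Draw a family $(R_t)_{t\in I}$ of $m$ independent uniform members of $\mathscr Q$. By Hoeffding's inequality, a given cheap tree meets more than $m/2$ of them with probability at most $\exp(-m/8)$. This event depends only on the set of groups that the tree meets. There are at most $2^\mu$ such sets, as each is a subset of $\mathscr R$ determined by a subset of $V$. Since $2^\mu\exp(-m/8)<1$, we can fix a family for which $\ell(r,A)>2D$ whenever $|A|>m/2$.

Apply Proposition 3 to this family. By (1), the hypothesis of (ii) holds at every $v$ with $d(v,r)\le D$. Define $\phi^r\colon V\to\mathbb R_+^{\mathscr R}$ by
$$\phi^r_R(v):=\frac1m\sum_{t\colon R_t=R}\Bigl(\frac78-u_t(v)\Bigr)_+ .$$
Then $\phi_R^r$ vanishes on $R$, and $\phi^r$ is $(3072B\sqrt{h+1}/D)$-Lipschitz. Moreover, $\|\phi^r(v)\|_1\le1$ for all $v$, and $\|\phi^r(v)\|_1\ge1/4$ if $d(v,r)\le D$.

It remains to combine the maps $\phi^r$. Let $\rho:=D/\ln n$ and
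$$\phi(v):=\sum_{r\in V}\lambda_r(v,\rho)\,\phi^r(v).$$
Again $\phi_R$ vanishes on $R$. The vertices at distance more than $D$ from $v$ contribute less than 1 to $Z(v,\rho)$ in total, while $v$ itself contributes 1. So the vertices within distance $D$ have total weight at least $1/2$, and $\|\phi(v)\|_1\ge1/8$. By (3),
$$\sum_r|\lambda_r(v,\rho)-\lambda_r(w,\rho)|=2\sum_r\bigl(\lambda_r(v,\rho)-\lambda_r(w,\rho)\bigr)_+\le\frac{4d(v,w)}\rho .$$
Hence $\phi$ is $L$-Lipschitz with $L:=(3072B\sqrt{h+1}+4\ln n)/D$. By Proposition 1, every $x\in P_1$ satisfies
$$\mathrm{opt}\le80\ln k\,\bigl(3072B\sqrt{h+1}+4\ln n\bigr)\,c^\top x .$$
Since $h=O(\log\mu)$ and $B=O(\log n\log\log\mu)$, the theorem follows. □

In polyhedral terms, the facets found in [6] approximately imply all the others.

**Corollary 5.** *Let $\gamma$ be the smaller of the bounds in Theorems 2 and 4. If $a^\top x\ge a_0$ is valid for $P^\uparrow$, then $a^\top x\ge a_0/\gamma$ is implied by $x\ge0$ and the facet inducing $\mathscr R$-partition inequalities.*

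**Proof.** Validity forces $a\ge0$, and for the costs $a$ we have $\mathrm{opt}\ge a_0$. So $a^\top x\ge a_0/\gamma$ holds on $P_1$. The partitions with minimal $\Delta(\mathscr S)$ suffice to define $P_1$, and they induce facets. □

## 3. Extended formulations

We now consider the two extended formulations of [6]. We first transfer our bounds to them, then prove a better bound for the stronger one, and finally show that the bounds in terms of $k$ are tight.

Fix a *root group* $R_0\in\mathscr R$. Call $S\subseteq V$ *deficient* if it is disjoint from some group, and let $\delta(S)$ be the set of edges leaving $S$. The polyhedron $P_2$ consists of the pairs $(x,y)\in\mathbb R^E_+\times\mathbb R_+^{R_0}$ with $y(R_0)\ge1$ and
$$x(\delta(S))\ge y(S\cap R_0)\quad\text{for all deficient }S .$$
The polyhedron $P_3$ consists of the triples $(x,f,y)\in\mathbb R_+^E\times\mathbb R_+^{R_0\times E}\times\mathbb R_+^{R_0}$ with $y(R_0)\ge1$, $x=\sum_{r\in R_0}f_r$ and
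$$f_r(\delta(S))\ge y(r)\quad\text{for all deficient }S\text{ and all }r\in S\cap R_0 .$$
Let $P_2^E$ and $P_3^E$ be their projections into $\mathbb R^E$. When $R_0$ is a single vertex, $P_3^E$ is the usual rooted cut relaxation.

It is shown in [6, proof of Proposition 8 and Proposition 11] that $2P_2^E\subseteq P_1$ and $P_3^E\subseteq P_1$. This gives the following.

**Corollary 6.** *For every choice of root group, $\mathrm{gap}(P_2^E)\le2\,\mathrm{gap}(P_1)$ and $\mathrm{gap}(P_3^E)\le\mathrm{gap}(P_1)$. In particular, both gaps are $O(\log n\,\log k\,\sqrt{\log\mu}\,\log\log\mu)$.*

For $P_3$ we can improve on Theorem 2, because only vertices near a root matter. To pass from a Euclidean estimate to an $\ell_1$ estimate we square the coordinates. This is the classical Mazur map; see [14] for related ideas in Lipschitz extension.

**Theorem 7.** *For every choice of root group, $\mathrm{gap}(P_3^E)\le51\,k^{1/3}$.*

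**Proof.** Let $(x,f,y)\in P_3$. As $y(R_0)\ge1$, there is an $r\in R_0$ with $y(r)>0$ such that $\bar x:=f_r/y(r)$ satisfies $c^\top\bar x\le c^\top x$. If $\psi\colon V\to[0,1]$ equals 1 at $r$ and vanishes on some group, then
$$\sum_{vw\in E}\bar x(vw)\,|\psi(v)-\psi(w)|=\int_0^1\bar x\bigl(\delta(\{v\colon\psi(v)>\theta\})\bigr)\,d\theta\ge1. \tag{12}$$

Let $\mathscr Q\subseteq\mathscr R$ have $s\ge1$ members. We claim that
$$\sigma:=\min_{\emptyset\ne A\subseteq\mathscr Q}\frac{\ell(r,A)}{|A|}\le\frac{17\,c^\top\bar x}{s^{2/3}}. \tag{13}$$
We may assume $\sigma>0$. For $v\in V$, $A\subseteq\mathscr Q$ and $R\in\mathscr Q$, put
$$g_v(A):=\max_{A'\subseteq A}\Bigl(|A'|-\frac2\sigma\,\ell(v,A')\Bigr),\qquad a_R(v):=\mathbf E_{1/2}\,\partial_Rg_v .$$
We have $0\le\partial_Rg_v\le1$, so $0\le a_R(v)\le1$. Also $a_R(v)=1$ if $v\in R$, and $a(r)=0$ since $g_r$ is identically zero. By (1) and (2),
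$$\|a(v)-a(w)\|_2\le4d(v,w)/\sigma. \tag{14}$$

Let $A'$ attain $g_v(A)$. Since $g_v(A)\ge0$ and $\ell(v,A')\ge\sigma|A'|-d(r,v)$, we have $|A'|\le2d(r,v)/\sigma$. Moreover, $\partial_Rg_v(A)=0$ for $R\in A\setminus A'$. As $\partial_Rg_v(A)$ does not depend on whether $R\in A$,
$$\|a(v)\|_2^2\le\|a(v)\|_1=2\,\mathbf E_{1/2}\sum_{R\in A}\partial_Rg_v(A)\le4d(r,v)/\sigma. \tag{15}$$

Put $\rho:=\sigma s^{2/3}$, $\eta(v):=(1-d(r,v)/\rho)_+$ and $\psi_R(v):=\eta(v)(1-a_R(v)^2)$. Each $\psi_R$ satisfies (12). For vertices $v,w$ with $\eta(w)\le\eta(v)$,
$$\sum_{R\in\mathscr Q}|\psi_R(v)-\psi_R(w)|\le\frac{s\,d(v,w)}\rho+\eta(w)\,\|a(v)+a(w)\|_2\,\|a(v)-a(w)\|_2 .$$
If $\eta(w)>0$, then both vertices are within distance $\rho$ of $r$, and (15) gives $\|a(v)+a(w)\|_2\le4s^{1/3}$. So by (14) the right side is always at most $17s^{1/3}d(v,w)/\sigma$. Summing (12) over $R\in\mathscr Q$ gives $s\le17s^{1/3}c^\top\bar x/\sigma$, which is (13).

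Now apply (13) repeatedly to the groups that remain, each time buying a tree for a minimizing set $A$ and removing $A$. All these trees contain $r$, and so
$$\mathrm{opt}\le17\,c^\top\bar x\sum_{s=1}^ks^{-2/3}\le51\,k^{1/3}\,c^\top x .\qquad\square$$

For the lower bounds we use a high-dimensional grid. Flows in many diagonal directions can share its edges, while a tree that advances in all these directions must pay roughly the Euclidean length of their sum. The idea of exploiting a Euclidean subspace of $\ell_1$ is familiar from lower bounds for Lipschitz extension, such as those of [11].

**Theorem 8.** *For every sufficiently large $k$ there are instances with at most $k$ groups, and with a specified root group, such that*

(i) *in one of them, $\mathrm{gap}(P_1)$ and $\mathrm{gap}(P_2^E)$ are at least $(\sqrt{k-1}-20)/480$;*

(ii) *in another, the root group is a single vertex and $\mathrm{gap}(P_3^E)\ge(k-1)^{1/3}/56$.*

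**Proof.** Put $s:=k-1$, $N:=2^s$, $L:=2N$ and $M:=sL$, and let $0<\alpha\le1$ be a parameter. Index the coordinates of $\mathbb Z^N$ by the vectors $\varepsilon\in\{-1,1\}^s$, and define $H\colon\mathbb Z^s\to\mathbb Z^N$ by $(Hz)_\varepsilon:=\varepsilon^\top z$. For uniform $\varepsilon$, the variable $\varepsilon^\top z$ has second moment $\|z\|_2^2$ and fourth moment at most $3\|z\|_2^4$. Hölder's inequality then gives Khintchine's inequality in the form
$$\|Hz\|_1/N\ge\|z\|_2/\sqrt3. \tag{16}$$

For $z\in\{0,\dots,M\}^s$, let
$$C_z:=Hz+\{0,\dots,L-1\}^N,\qquad Q_z:=Hz+\{-1,\dots,L\}^N .$$
Let $G$ be the grid graph on a box of $\mathbb Z^N$ containing all the sets $Q_z$, with cost $1/N$ on every edge. Put $\omega(i):=\min\{1,\alpha M/i\}$ and
$$\Gamma:=\Bigl\{z\in\{1,\dots,M\}^s\colon\sum_{t=1}^s\omega(z_t)^2\le4\alpha s\Bigr\}.$$
The mean of $\omega(i)^2$ over $1\le i\le M$ is at most $\int_0^1\min\{1,\alpha^2/\theta^2\}\,d\theta\le2\alpha$. By Markov's inequality, $|\Gamma|\ge M^s/2$. The groups are
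$$R_0:=\bigcup_{z\in\Gamma}C_z,\qquad R_t:=\bigcup_{z\colon z_t=0}C_z\quad(1\le t\le s).$$

*A fractional solution.* Let $E(Q_z)$ be the set of edges inside $Q_z$, and put
$$x:=\frac M{|\Gamma|\,L^N}\sum_{z\in\{1,\dots,M\}^s}\chi^{E(Q_z)} .$$
As $|E(Q_z)|\le N(L+2)^N$, we have $c^\top x\le2M(1+1/N)^N<6M$.

Choose $z\in\Gamma$ and $o\in\{0,\dots,L-1\}^N$ uniformly and independently, and let $y\in\mathbb R_+^{R_0}$ be the distribution of $Hz+o$. Fix $t\ge1$, and let $e_t$ be the $t$th unit vector. Walk from $Hz+o$ to $R_t$ in $z_t$ stages, each of which leads from a point $Hz'+o$ to $H(z'-e_t)+o$. A stage changes each of the $N$ coordinates by $\pm1$. We make these changes one at a time in a fixed order, so the stage stays inside $Q_{z'}$.

The stage with a given $z'\in\{1,\dots,M\}^s$ occurs with probability at most $M/|\Gamma|$, independently of $o$. It uses a given edge for at most one value of $o$, since the direction of the edge determines the step at which it is used. Hence the walk uses each edge $e$ with probability at most $x(e)$.

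If $S\cap R_t=\emptyset$, then every walk that starts in $S$ crosses $\delta(S)$, and so $x(\delta(S))\ge y(S\cap R_0)$. If $S\cap R_0=\emptyset$, this inequality is trivial. Thus $(x,y)\in P_2$.

*The cost of a tree.* Let $T$ be a subtree of $G$ meeting $R_0$, and let $A$ be the set of indices $t\ge1$ such that $T$ meets $R_t$. Pick a vertex of $T$ in some $C_z$ with $z\in\Gamma$. For each $t\in A$, pick a vertex of $T$ in some $C_{z'}$ with $z'_t=0$. A walk of cost at most $2c(T)$ starts at the first of these vertices and visits all the others. List the indices of the chosen boxes in the order of visit as $z^0=z,z^1,\dots,z^{|A|}$.

By (16), the distance between $C_{z'}$ and $C_{z''}$ is at least $\|z'-z''\|_2/\sqrt3-L$. Also $z_t\le\sum_i|z^i_t-z^{i-1}_t|$ for each $t\in A$. By Minkowski's inequality,
$$\Bigl(\sum_{t\in A}z_t^2\Bigr)^{1/2}\le\sum_{i=1}^{|A|}\|z^i-z^{i-1}\|_2\le\sqrt3\,(2c(T)+M).$$
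For every $t$ we have $1\le\omega(z_t)^2+\omega(z_t)z_t/(\alpha M)$, since one of the two terms equals 1. Sum this over $t\in A$, and use $z\in\Gamma$ and the Cauchy–Schwarz inequality. We get
$$|A|\le4\alpha s+2\sqrt{3s/\alpha}\,\Bigl(1+\frac{2c(T)}M\Bigr). \tag{17}$$

*Proof of* (i). Take $\alpha:=1/8$. For an $\mathscr R$-tree we have $|A|=s$, and (17) gives $1+2c(T)/M\ge\sqrt s/20$. So $\mathrm{opt}\ge(\sqrt s-20)M/40$. In particular, for $s>400$ no vertex lies in all groups. Since $x\in P_2^E$, $2x\in P_1$ and $c^\top x<6M$, assertion (i) follows.

*Proof of* (ii). Take $\alpha:=s^{-1/3}$, so that (17) gives
$$|A|\le8s^{2/3}\,\frac{M+c(T)}M. \tag{18}$$
Add a new vertex $r$, joined to each $v\in R_0$ by an edge of cost $M$, and put $x(rv):=y(v)$. Use the groups $\{r\},R_1,\dots,R_s$, with root group $\{r\}$. Prefixing the above walks with the edge from $r$ shows that $x(\delta(S))\ge1$ for every deficient $S$ containing $r$. So the extended vector $x$ lies in $P_3^E$, and it costs less than $7M$.

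Deleting $r$ from a tree that meets all the groups leaves subtrees of the grid. Each of them meets $R_0$ and was attached to $r$ by an edge of cost $M$. Summing (18) over these subtrees gives $s\le8s^{2/3}\,\mathrm{opt}/M$. Hence the gap is at least $s^{1/3}/56$. □

Combining Theorems 2, 7 and 8 with Corollary 6, we obtain the following.

**Corollary 9.** *Over all instances with at most $k$ groups, any number of vertices and any choice of root group, the supremum of the gap is $\Theta(k^{1/2})$ for $P_1$ and for $P_2^E$, and $\Theta(k^{1/3})$ for $P_3^E$.*

This also gives a quantitative form of the comparison in [6, Proposition 11]. On the instances of Theorem 8(i), the minimum of $c^\top x$ is $O(M)$ over $P_1$ and over $P_2^E$, while by Theorem 7 it is $\Omega(k^{1/6}M)$ over $P_3^E$.

## 4. Conclusion

We have bounded the gaps of the three formulations of [6] without passing through a tree embedding. When the number of groups is polynomial in $n$, each has gap $O(\log^{5/2}n\,\log\log n)$. In terms of $k$ alone we found the worst-case gaps up to constant factors, and the additional variables of $P_3$ lower the exponent from $1/2$ to $1/3$.

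The graphs of Theorem 8 have size doubly exponential in $k$. They show that the dependence on $n$ cannot be removed from Theorem 4, although it can be removed from the approximation ratio [1]. They do not give a lower bound matching Theorem 4 in terms of $n$.

The proof of Theorem 4 uses exact maximizers of $F_q$, so it bounds the value of the relaxations but gives no efficient rounding. It would be interesting to find a polynomial-time rounding with the same guarantee, and to decide whether the factor $\log\log\mu$ is needed.
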